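\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathbb{K}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Boolean Intervals in Concept Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A finite concept lattice that is large compared to its context is known to have a large Boolean suborder. We determine how large it must be to have a Boolean \emph{interval}. For $1\le b\le n$, consider the finite contexts with at most $n$ objects whose concept lattice has no Boolean interval of dimension greater than $b$. We prove that their maximal number of concepts is $2^{\Theta(b\log^2(2n/b))}$, with absolute constants. Direct sums of binary projective geometries attain this order. We also prove that every contranominal scale in such a context has dimension $O((b\log^*n)^6\log 2n)$. For fixed $b$ this is optimal up to the power of the iterated logarithm $\log^*n$.
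\end{abstract}

\section{Introduction}

A formal context with $n$ objects may have up to $2^n$ concepts. Formal Concept Analysis (FCA) explains this growth by contranominal scales: if their dimension is bounded, then the number of concepts is polynomial in $n$~\cite{AC}. In the concept lattice, however, such a scale guarantees only a Boolean suborder. This suborder need not respect both joins and meets, and many other concepts may lie between its elements.

Koyda and Stumme~\cite{KS} study this discrepancy. They relate Boolean suborders to Boolean subcontexts, and Boolean sublattices to closed-subcontexts. Their two approaches meet in the Boolean subcontexts that are closed. These correspond to the \emph{Boolean intervals} of the concept lattice, where the Boolean structure appears with nothing altered and nothing in between. This raises the question whether many concepts, or a large contranominal scale, force a Boolean substructure of this strongest kind.

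We show that both do. Let $1\le b\le n$, and let $f(n,b)$ be the maximal number of concepts of a context with at most $n$ objects and no Boolean interval of dimension greater than $b$. Theorem~\ref{thm:count} states that
\[
\tfrac19\,b\log^2(2n/b)\;\le\;\log f(n,b)\;\le\;5\,b\log^2(2n/b).
\]
Thus exponentially many concepts force a Boolean interval of linear dimension. For fixed $b$ the threshold is $n^{\Theta(\log n)}$, whereas it is polynomial for suborders. Theorem~\ref{thm:scale} bounds the dimension of the contranominal scales in the same contexts by $O((b\log^*n)^6\log 2n)$, while dimension $b\lfloor\log(n/b+1)\rfloor$ does occur. All contexts and lattices in this paper are finite. No bound on the number of attributes is assumed.

Section~\ref{sec:recap} fixes the notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:intervals} introduces Boolean intervals and the examples for the lower bounds. The two theorems are proved in Sections~\ref{sec:count} and~\ref{sec:scale} and compared in Section~\ref{sec:interplay}. Section~\ref{sec:conclusion} closes with open questions.

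\section{Recap on FCA and Notations}\label{sec:recap}

We follow~\cite{GW}. A \emph{formal context} $\K=(G,M,I)$ consists of objects $G$, attributes $M$ and a relation $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$, and define $B'$ dually for $B\subseteq M$. A \emph{concept} is a pair $(A,B)$ with $A'=B$ and $B'=A$. It has \emph{extent} $A$ and \emph{intent} $B$. The concepts form the lattice $\BB(\K)$. We usually identify them with their extents, so that the order is inclusion and the meet is intersection. A set $A\subseteq G$ \emph{generates} the extent $A''$.

The set of join-irreducible elements of a lattice $L$ is denoted by $J(L)$. Every join-irreducible concept is generated by one object, and every lattice $L$ is isomorphic to the concept lattice of a context with object set $J(L)$. The \emph{length} of a chain is its number of elements minus one. The length of an interval is that of its longest chain.

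For $H\subseteq G$ and $N\subseteq M$, the \emph{subcontext} $[H,N]$ is $(H,N,I\cap(H\times N))$. The \emph{contranominal scale of dimension $d$} is $(\{1,\dots,d\},\{1,\dots,d\},\ne)$. Its concept lattice is the Boolean lattice $\BB(d)$. We write $\delta(\K)$ for the largest $d$ such that $\K$ has a subcontext isomorphic to this scale.

Logarithms have base $2$. With $T_0=1$ and $T_{j+1}=2^{T_j}$, we let $\log^*n$ be the least $\ell\ge1$ with $T_\ell\ge n$. A set family $\mathcal A$ \emph{shatters} a set $P$ if every subset of $P$ equals $A\cap P$ for some $A\in\mathcal A$. The Sauer--Shelah lemma~\cite{Sauer,Shelah} states that a family of subsets of an $h$-element set that shatters no $k$-element set has at most $\sum_{i<k}\binom hi$ members.

\section{Related Work}\label{sec:related}

Prisner~\cite{Prisner} bounds the number of maximal bicliques of a bipartite graph polynomially when, in our terms, $\delta(\K)$ is bounded. Albano and Chornomaz~\cite{AC} prove the sharp estimate
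\begin{equation}\label{eq:AC}
|\BB(\K)|\le\sum_{i\le\delta(\K)}\binom{|G|}{i},
\end{equation}
and show that $\delta(\K)$ is the largest dimension of a Boolean suborder of $\BB(\K)$. Koyda and Stumme~\cite{KS} describe when such suborders are subsemilattices or sublattices. Boolean sublattices of particular lattices are studied in~\cite{FR,Garber}. Boolean algebras in arbitrary set families are treated in~\cite{JLM}. Such families can avoid them and still have exponential size, as antichains show.

The closest result is due to Nelson and Norin~\cite{NN}. They prove that a simple matroid of rank $r$ without an independent flat of $b+1$ elements has at least as many elements as the rank-$r$ direct sum of $b$ binary projective geometries whose ranks differ by at most one. For geometric lattices this yields the order of our upper bounds, and we use the same examples for the lower bounds. Their proof contracts an independent flat and finds that all remaining points become parallel to others.

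Section~\ref{sec:count} follows this idea of contraction. A general lattice has no exchange property, and we replace it by an averaging argument in the style of the sampling lemma of Clarkson~\cite{Clarkson} and G\"artner and Welzl~\cite{GaW}. Moreover, a concept above a large Boolean suborder may be generated by a single object. For this reason Section~\ref{sec:scale} needs a different method.

\section{Boolean Intervals and Closed Boolean Subcontexts}\label{sec:intervals}

\begin{definition}
An interval of a lattice $L$ is a \emph{Boolean interval of dimension $k$} if it is isomorphic to $\BB(k)$. The largest such $k$ is denoted by $\beta(L)$, and $\beta(\K):=\beta(\BB(\K))$.
\end{definition}

A subcontext is \emph{closed} in the sense of~\cite{KS} if all its concepts are concepts of $\K$, and \emph{Boolean} if its concept lattice is Boolean. The following observation identifies the closed Boolean subcontexts with the Boolean intervals. Its ``if'' part is contained in~\cite[Section~5]{KS}.

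\begin{proposition}
A subcontext $[H,N]$ is closed if and only if $H$ is an extent, $N$ is an intent and $N'\subseteq H$. Its concept lattice is then the interval of $\BB(\K)$ from $N'$ to $H$.
\end{proposition}

\begin{proof}
The conditions are necessary, since the top concept $(H,H'\cap N)$ and the bottom concept $(N'\cap H,N)$ must be concepts of $\K$. Suppose that they hold, and let $(A,B)$ be a concept of $[H,N]$. Then $A=B'\cap H\supseteq N'$. Hence $A'\subseteq N$ and so $A'=B$. Dually $B'=A$. Thus $(A,B)$ lies in the interval. Conversely, every concept $(A,B)$ of the interval has $A\subseteq H$ and $B\subseteq N$, so it is a concept of $[H,N]$.\qed
\end{proof}

\begin{example}\label{ex:proj}
Let $\PP_r$ have the nonzero vectors of $\mathbb F_2^r$ both as objects and as attributes, where $x$ has $y$ if $\sum_i x_iy_i=0$. Its concept lattice is the subspace lattice of $\mathbb F_2^r$. The unit vectors form a contranominal scale of dimension $r$, and the coordinate subspaces even form a Boolean sublattice. However, every interval of length two has five elements, so $\beta(\PP_r)=1$.

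Counting graphs of linear maps gives at least $2^{i(r-i)}$ subspaces of dimension $i$. The one or two middle dimensions therefore contribute at least $2^{r^2/4}$ subspaces.

Let $\PP_{r,b}$ be the direct sum of $b$ copies of $\PP_r$, in which every object has all attributes of the other copies. It has $b(2^r-1)$ objects and equally many attributes. Its concept lattice is the product of $b$ subspace lattices, and intervals of a product are products of intervals. Hence
\[
\beta(\PP_{r,b})=b,\qquad \delta(\PP_{r,b})\ge br,\qquad \log|\BB(\PP_{r,b})|\ge b\max\{r,r^2/4\}.
\]
\end{example}

\section{Connecting Boolean Intervals and the Number of Concepts}\label{sec:count}

We show that, in the absence of large Boolean intervals, every concept is generated by few objects. For $x$ in a lattice $L$, put $J(x):=\{p\in J(L)\mid p\le x\}$. The map $x\mapsto J(x)$ is an order embedding and turns meets into intersections.

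\begin{definition}
An element $p\in J(x)$ is \emph{removable from $x$} if $J(x)\setminus\{p\}=J(y)$ for some $y\in L$.
\end{definition}

\begin{lemma}\label{lem:removable}
At most $\beta(L)$ elements are removable from any $x\in L$.
\end{lemma}

\begin{proof}
Let $R$ be the set of these elements. By taking intersections, every set between $J(x)\setminus R$ and $J(x)$ has the form $J(y)$. These $y$ form a Boolean interval of dimension $|R|$.\qed
\end{proof}

\begin{lemma}\label{lem:contract}
Let $b\ge1$, $\beta(L)\le b$ and $j:=|J(L)|\ge2b$. Then there is a join $z$ of $2b-1$ join-irreducible elements such that the lattice $[z,1]$ has at most $3j/4$ join-irreducible elements.
\end{lemma}

\begin{proof}
For $A\subseteq J(L)$ with $|A|=2b-1$, call $p\in J(L)\setminus A$ \emph{free for $A$} if $p$ is removable from $p\vee\bigvee A$. Choose the pair $(A,p)$ uniformly at random. Given the set $A\cup\{p\}$, each of its $2b$ elements is equally likely to be $p$. By Lemma~\ref{lem:removable}, $p$ is free for $A$ with probability at most $1/2$. So we can fix $A$ with at most $j/2$ free elements. Put $z:=\bigvee A$.

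For $q\in J([z,1])$ let $P_q:=\{p\in J(L)\mid z\vee p=q\}$. Since $q$ is the join of the elements $z\vee p$ with $p\in J(q)$, the set $P_q$ is nonempty. These sets are pairwise disjoint and disjoint from $A$. If $q_*$ is the unique lower cover of $q$ in $[z,1]$, then $J(q_*)=J(q)\setminus P_q$. Hence $P_q=\{p\}$ implies that $p$ is free for $A$. At most $j/2$ of the sets $P_q$ are therefore singletons, which gives $2|J([z,1])|\le j+j/2$.\qed
\end{proof}

\begin{lemma}\label{lem:generate}
Let $1\le b\le n$, and let $\K$ have at most $n$ objects and $\beta(\K)\le b$. Then every extent is generated by at most $5b\log(2n/b)$ objects.
\end{lemma}

\begin{proof}
We claim that if $\beta(L)\le b$ and $|J(L)|\le2b(4/3)^i$, then the top of $L$ is a join of at most $2b(i+1)$ join-irreducible elements. This is clear if $|J(L)|\le2b$, and in particular for $i=0$. Otherwise take $z$ from Lemma~\ref{lem:contract}. By induction, the top is the join in $[z,1]$ of at most $2bi$ elements of the form $z\vee p$ with $p\in J(L)$. The claim follows.

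Apply it to the interval below a given extent, with $i=\lfloor\log_{4/3}(n/b)\rfloor$. Then $2b(4/3)^i\ge n$, and $2b(i+1)\le5b\log(2n/b)$ because $2/\log(4/3)<5$.\qed
\end{proof}

\begin{theorem}\label{thm:count}
For integers $1\le b\le n$, let $f(n,b)$ be the maximal number of concepts of a context $\K$ with at most $n$ objects and $\beta(\K)\le b$. Then
\[
\tfrac19\,b\log^2(2n/b)\le\log f(n,b)\le5\,b\log^2(2n/b).
\]
The lower bound holds even for contexts with at most $n$ attributes.
\end{theorem}

\begin{proof}
Put $\rho:=5b\log(2n/b)$. By Lemma~\ref{lem:generate},
\[
f(n,b)\le\sum_{i\le\rho}\binom ni\le\Big(\frac nb\Big)^{\rho}\Big(1+\frac bn\Big)^n\le\Big(\frac nb\Big)^\rho e^b\le\Big(\frac{2n}b\Big)^\rho .
\]
For the lower bound take $\PP_{r,b}$ with $r=\lfloor\log(n/b+1)\rfloor\ge1$. It has at most $n$ objects and attributes, and $\log(2n/b)<r+2$. Finally, $(r+2)^2/9$ is at most $r$ for $1\le r\le4$ and at most $r^2/4$ for $r\ge4$.\qed
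\end{proof}

\begin{corollary}
\begin{itemize}
\item[i)] For every $\varepsilon>0$ there is $c>0$ such that every context with $n\ge1$ objects and at least $2^{\varepsilon n}$ concepts has a closed Boolean subcontext of dimension at least $cn$.
\item[ii)] Let a class of finite lattices be closed under isomorphisms and intervals. Then either it contains all finite Boolean lattices, or its members with $n\ge2$ join-irreducible elements have size $n^{O(\log n)}$.
\end{itemize}
\end{corollary}

\begin{proof}
For i), the number $x=\beta(\K)/n\in(0,1]$ satisfies $\varepsilon\le5x\log^2(2/x)$, and the right side tends to $0$ with $x$. For ii), a class that omits a Boolean lattice has bounded $\beta$.\qed
\end{proof}

\section{Connecting Boolean Intervals and Contranominal Scales}\label{sec:scale}

We now start from a single contranominal scale. We turn it into a family of sets of objects that overlap little, then into an interval that resembles a direct product, and finally into a Boolean interval.

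\subsection{Gap Families}

\begin{definition}
A \emph{gap} of an extent $X$ is a nonempty set $D\subseteq X$ such that $X\setminus D$ is an extent. A \emph{gap family} consists of an extent $X$ and gaps $(D_i)_{i\in\Lambda}$ of $X$. For $U\subseteq\Lambda$ we write $X_U$ for the extent $X\setminus\bigcup_{i\in U}D_i$. If the indices carry positive integer weights $w_i$, the \emph{load} of the family is the maximum of $\sum_{i:\,g\in D_i}w_i$ over all objects $g$.
\end{definition}

We will often use that if $E$ is a gap of $Z$ and an extent $Y$ meets $E$, then $E\cap Y$ is a gap of $Z\cap Y$.

\begin{lemma}\label{lem:start}
A context $\K$ with at most $n$ objects, $n\ge1$, has a gap family with at least $\delta(\K)/2$ indices, all of weight $1$, and load at most $\log 2n$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_d$ and $m_1,\dots,m_d$ form a contranominal scale, with $d=\delta(\K)$. The \emph{support} of an object $g$ is $\{i\mid(g,m_i)\notin I\}$. Put $s=\lfloor\log 2n\rfloor$. A uniformly random $\Lambda\subseteq\{1,\dots,d\}$ has $|\Lambda|\ge d/2$ with probability at least $1/2$. It contains a support with more than $s$ elements with probability at most $n2^{-s-1}<1/2$. Fix $\Lambda$ with the first property and without the second.

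The extent $X:=\{m_i\mid i\notin\Lambda\}'$ consists of the objects with support in $\Lambda$. For $i\in\Lambda$, the set $D_i:=X\setminus\{m_i\}'$ contains $g_i$ and is a gap of $X$. No object lies in more than $s$ of these gaps.\qed
\end{proof}

\subsection{From Gap Families to Boxes}

\begin{definition}
Let $L_1,\dots,L_k$ be lattices with $0_i\neq1_i$. A \emph{box of order $k$} is a subset of $L_1\times\dots\times L_k$ that is closed under meets and contains $\prod_i\{0_i,1_i\}$. A lattice \emph{contains} a box if one of its intervals is order isomorphic to it.
\end{definition}

Throughout this subsection, $k\ge2$ and $\BB(\K)$ contains no box of order $k$. Our aim is to bound the total weight of a gap family in terms of its load. To do so we merge gaps repeatedly while losing little weight. The next lemma supplies the merges.

\begin{definition}
Let $X$, $(D_i)_{i\in\Lambda}$ be a gap family. A set $P\subseteq\Lambda$ is \emph{independent} if $X_{P\setminus\{i\}}$ meets $D_i$ for every $i\in P$. A \emph{link on $P$} is a triple $(S,Z,E)$ in which $S\subseteq P$ has at least two elements, $Z$ is an extent with $X_P\subseteq Z\subseteq X_{P\setminus S}$, and $E$ is a gap of $Z$ with $E\subseteq\bigcap_{i\in S}D_i$.
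\end{definition}

Subsets of independent sets are independent.

\begin{lemma}\label{lem:link}
There is a link on every independent set $P$ with $|P|=k$.
\end{lemma}

\begin{proof}
For $i\in P$ put $A_i:=X_{P\setminus\{i\}}\supsetneq X_P$. The map $Z\mapsto(Z\cap A_i)_{i\in P}$ from $[X_P,X]$ to $\prod_i[X_P,A_i]$ preserves meets. The extents $X_U$ with $U\subseteq P$ are mapped onto $\prod_i\{X_P,A_i\}$. If the map were injective, it would be an order isomorphism onto a box. Hence some $Z\in[X_P,X]$ differs from $Z^-:=\bigvee_i(Z\cap A_i)$.

Choose such a $Z$ minimal. Put $E:=Z\setminus Z^-$ and $S:=\{i\in P\mid Z\cap D_i\ne\emptyset\}$. If $|S|\le1$, then $Z\subseteq A_i$ for some $i$, and so $Z=Z^-$. Thus $|S|\ge2$. For $i\in S$, minimality gives $Z\setminus D_i=(Z\setminus D_i)^-\subseteq Z^-$, that is, $E\subseteq D_i$.\qed
\end{proof}

\begin{definition}
A \emph{fusion discarding $U\subseteq\Lambda$} consists of an extent $\widetilde X\subseteq X$, a partition of $\Lambda\setminus U$ into blocks, and for each block $S$ a gap of $\widetilde X$ contained in $\bigcap_{i\in S}D_i$. An index is \emph{fused} if its block has at least two elements.
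\end{definition}

A fusion is again a gap family, indexed by the blocks. We give each block the sum of the weights of its indices. The load then does not increase.

\begin{lemma}\label{lem:fusion}
Let $R\ge1$ be an integer and $\Gamma\subseteq\Lambda$ with $|\Gamma|\ge1000R^4k^6$. Then some fusion discards a set $U\subseteq\Gamma$ and fuses more than $R|U|$ indices of $\Gamma$.
\end{lemma}

\begin{proof}
Suppose not. Put $q:=2Rk$ and $N:=2k(q+1)\le5Rk^2$. Call $U\subseteq\Gamma$ \emph{safe} if $X_U$ meets $D_i$ for every $i\in\Lambda\setminus U$. The empty set is safe. For every safe $U$ with $|U|\le N$ the following hold.
\begin{itemize}
\item[(a)] At most $RN$ indices $i\in\Gamma\setminus U$ make $U\cup\{i\}$ unsafe.
\item[(b)] If $E$ is a gap of an extent $Z$ with $X_U\subseteq Z\subseteq X$, then at most $RN$ indices $i\in\Gamma\setminus U$ satisfy $E\subseteq D_i$.
\end{itemize}
For (a), consider the gaps $\widetilde D_i:=D_i\cap X_U$ of $X_U$, where $i\in\Lambda\setminus U$. Assign to each $i$ an inclusion-minimal member of this family contained in $\widetilde D_i$. Taking the fibres of this assignment as blocks gives a fusion discarding $U$. If $U\cup\{i\}$ is unsafe, then $\widetilde D_j\subseteq\widetilde D_i$ for some $j\ne i$. If $\widetilde D_i$ is minimal, then $i$ and $j$ share a block. Otherwise $i$ shares a block with an index whose gap is minimal. So $i$ is fused, and (a) follows from our supposition.

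For (b), take $\widetilde X=Z$ and let the indices in question form one block with gap $E$. Every other $i\notin U$ forms its own block with gap $D_i\cap Z$. Again the supposition gives the bound.

\smallskip\noindent\emph{A random sample.}
Choose $v_1,\dots,v_N\in\Gamma$ independently and uniformly. For a set $P$ of positions write $v(P):=\{v_l\mid l\in P\}$. Let $V:=v(\{1,\dots,N\})$ and $V_l:=v(\{1,\dots,N\}\setminus\{l\})$. Split the positions into fixed sets $B_0,\dots,B_q$ of size $2k$.

For $1\le a\le q$, a \emph{candidate for $a$} is a set $P\subseteq B_0\cup B_a$ such that there is a link $(S,Z,E)$ on $v(P)$ with $S=v(P\cap B_a)$. We attach to it one such link, chosen as a function of $v(P)$ and $S$. Fix a linear order on the sets of positions. Then the first candidate for $a$ that avoids a position $l$, and its link, are determined by the values at the positions other than $l$.

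Call a position $l$ \emph{bad} if one of the following holds.
\begin{itemize}
\item[(i)] $v_l\in V_l$.
\item[(ii)] For some $i\le l$, the set $U=v(\{1,\dots,l-1\}\setminus\{i\})$ is safe, but $U\cup\{v_l\}$ is not.
\item[(iii)] $V_l$ is safe, and for some $a$ the first candidate avoiding $l$ exists and its link $(S,Z,E)$ satisfies $\emptyset\ne E\cap X_U\subseteq D_{v_l}$, where $U=v(\{1,\dots,l-1\}\setminus B_a)$.
\end{itemize}
Fix all values except $v_l$. Condition (i) holds for at most $N$ choices of $v_l$, and (ii) for at most $N\cdot RN$ by (a). In (iii), $E\cap X_U$ is a gap of $Z\cap X_U\supseteq X_{V_l}$. So by (b), applied to $V_l$, condition (iii) holds for at most $q\cdot RN$ further choices. These are at most $2RN^2$ choices in total. Hence a bad position exists with probability at most $2RN^3/|\Gamma|\le1/4$.

\smallskip\noindent\emph{Candidates are frequent.}
Condition on $v(B_0\cup B_a)$ being a given independent set $H$ of $4k$ elements. Then $v(B_a)$ is a uniform $2k$-element subset of $H$, and it determines whether $a$ has a candidate. Let $\mathcal A$ be the family of those subsets for which $a$ has none. By Lemma~\ref{lem:link}, every $k$-element set $P\subseteq H$ carries a link $(S,Z,E)$, and then no $A\in\mathcal A$ has $A\cap P=S$. So $\mathcal A$ shatters no $k$-element set, and
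\[
|\mathcal A|\le\sum_{i<k}\binom{4k}i\le\frac12\binom{4k}k\le\frac14\binom{4k}{2k}.
\]
Here we used that $\binom{4k}{i-1}/\binom{4k}{i}$ is at most $1/3$ for $i\le k$ and at most $1/2$ for $i=k+1$.

Consequently, the expected number of $a$ that have no candidate although $v(B_0\cup B_a)$ is independent of size $4k$ is at most $q/4$. By Markov's inequality, this number is less than $q/2$ with probability at least $1/2$. Fix an outcome in which this happens and no position is bad.

\smallskip\noindent\emph{The fusion.}
As (i) fails everywhere, the values are distinct. As (ii) fails everywhere, induction along the positions shows that $V$ and all $V_l$ are safe. In particular $V$ is independent. So more than $q/2$ of the numbers $a$ have a candidate. For each of them let $P_a$ be the first candidate and $(S_a,Z_a,E_a)$ its link.

The gap $E_a$ meets $X_{V\setminus v(B_a)}$. To see this, delete the sets $D_{v_l}$ with $l\notin B_a$ from $E_a$ in the order of their positions. If $l\in P_a$, nothing is deleted, since $Z_a\subseteq X_{v(P_a)\setminus S_a}$. If $l\notin P_a$, then $P_a$ is the first candidate avoiding $l$, and something remains because (iii) fails.

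Put $\widetilde X:=X_{v(B_0)}\cap\bigcap_aZ_a$, and note that $Z_a\supseteq X_{v(B_0)\cup S_a}$. It follows that $\widetilde X\supseteq Z_a\cap X_{V\setminus v(B_a)}$. So $E_a\cap\widetilde X$ is a gap of $\widetilde X$, and we use it for the block $S_a$. For every index $i$ outside $v(B_0)\cup\bigcup_aS_a$ we have $\widetilde X\supseteq X_{V\setminus\{i\}}$, which meets $D_i$. We use the gap $D_i\cap\widetilde X$ for the block $\{i\}$. This fusion discards the $2k$ indices of $v(B_0)$ and fuses more than $q=R\cdot2k$ indices of $\Gamma$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:weight}
There is an absolute constant $C_0$ with the following property. If $k\ge2$ and $\BB(\K)$ contains no box of order $k$, then every gap family of load at most $s$, where $s\ge1$, has total weight $W\le C_0k^6s$.
\end{lemma}

\begin{proof}
We modify the family in one round for each power of two $u\le s$, in increasing order. At the start of round $u$ all weights are at least $u$, so there are at most $W/u$ indices. Call an index \emph{light} if its weight is below $2u$. Put $R:=\lceil32(s/u)^{1/5}\rceil\le33(s/u)^{1/5}$.

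While there are at least $1000R^4k^6$ light indices, apply Lemma~\ref{lem:fusion} with $\Gamma$ the set of light indices. A block with two or more indices is not light. So the number of light indices drops by more than $R$ times the number of discarded ones. Hence the process stops, and it discards at most $W/(uR)$ indices, all of them light. Now delete the remaining light indices. All weights are then at least $2u$, and the weight lost in this round is at most
\[
\frac{2W}R+2000\,uR^4k^6\le\Big(\frac W{16}+2000\cdot33^4k^6s\Big)\Big(\frac us\Big)^{1/5}.
\]
After the last round all weights exceed $s$. Gaps are nonempty and the load is at most $s$, so no index is left. Since $\sum_u(u/s)^{1/5}\le(1-2^{-1/5})^{-1}<8$, we obtain $W\le W/2+16000\cdot33^4k^6s$.\qed
\end{proof}

\subsection{From Boxes to Boolean Intervals}

Let $Q\subseteq L_1\times\dots\times L_t$ be a box. For a tuple $x$, let $x[i{\to}c]$ arise from $x$ by replacing the $i$-th coordinate with $c$. If $c<x_i$ and both tuples lie in $Q$, let $\lambda_i(x,c)$ be the length of the interval of $Q$ from $x[i{\to}c]$ to $x$. Taking meets with $y$ shows that
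\begin{equation}\label{eq:mono}
\lambda_i(y,c)\ge\lambda_i(x,c)\qquad\text{if }y\in Q,\ y\le x\text{ and }y_i=x_i.
\end{equation}
We show that these lengths grow very fast unless $Q$ has a large Boolean interval.

\begin{definition}
A \emph{cell} of $Q$ is a pair $(x,y)$ with $x_i<y_i$ for all $i$ and $\prod_i\{x_i,y_i\}\subseteq Q$. The coordinate $i$ \emph{doubles} in this cell if $\lambda_i(x[i{\to}y_i],x_i)\ge2\lambda_i(y,x_i)$. The box has \emph{depth} $\sigma$ if there are chains of length $\sigma$ from $0_i$ to $1_i$, one in each $L_i$, whose product lies in $Q$.
\end{definition}

A box of depth $\sigma$ also has every smaller positive depth. By grouping its factors, a box of order $\sigma t$ becomes a box of order $t$ and depth $\sigma$.

\begin{lemma}\label{lem:double}
In every cell of a box $Q$, all but at most $\beta(Q)$ coordinates double.
\end{lemma}

\begin{proof}
Let $S$ be the set of coordinates that do not double in $(x,y)$. For $i\in S$ take a longest chain from $y[i{\to}x_i]$ to $y$. Its meets with $x[i{\to}y_i]$ form a chain of the same length from $x$ to $x[i{\to}y_i]$. Some step of the latter is a cover in $Q$, since otherwise $i$ would double. So there are $x_i\le c_i<d_i\le y_i$ such that $y[i{\to}c_i]$ and $y[i{\to}d_i]$ lie in $Q$, and $x[i{\to}d_i]$ covers $x[i{\to}c_i]$.

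For $i\notin S$ put $c_i=d_i=y_i$. By taking meets, $\prod_i\{c_i,d_i\}\subseteq Q$. If $w\in Q$ satisfies $c\le w\le d$, then $x[i{\to}w_i]=w\wedge x[i{\to}y_i]\in Q$, and so $w_i\in\{c_i,d_i\}$ for all $i$. Hence $[c,d]$ is a Boolean interval of dimension $|S|$.\qed
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\tau>0$ be even, and let $Q$ be a box of order $t$ and depth $2\tau^2$ with $\beta(Q)\le b$. If $t':=t-2b-2t/\tau>0$, then $Q$ contains a box of depth $2^{\tau/2}$ whose order lies between $t'$ and $t$.
\end{lemma}

\begin{proof}
Identify each of the $t$ chains with $\{0,\dots,2\tau^2\}$, and put $\mathbf 1=(1,\dots,1)$. Every $v\in\{1,\dots,2\tau^2\}^t$ determines the cell $(v-\mathbf 1,v)$. Choose $a\in\{1,\dots,\tau^2\}^t$ uniformly. For $0\le u\le\tau$ put $v^{i,u}:=(a+u\mathbf 1)[i{\to}a_i]$.

The distributions of $v^{i,u}$ and $a+u\mathbf 1$ have total variation distance $u/\tau^2\le1/\tau$. Lemma~\ref{lem:double}, applied to the cell of $a+u\mathbf 1$, therefore gives
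\[
\sum_{i=1}^t\Pr[\,i\text{ does not double in the cell of }v^{i,u}\,]\le b+t/\tau .
\]
Summing over $u=1,\dots,\tau$, we can fix $a$ for which at most $\tau(b+t/\tau)$ pairs $(i,u)$ fail in this way. Let $S$ be the set of $i$ that double in the cell of $v^{i,u}$ for at least $\tau/2$ of these $u$. Then $|S|\ge t'$.

Fix $i\in S$ and put $h_u:=\lambda_i(v^{i,u},a_i-1)\ge1$. By~\eqref{eq:mono}, $h_{u-1}\ge h_u$. Doubling in the cell of $v^{i,u}$ means that $h_{u-1}\ge2h_u$. So $h_0\ge2^{\tau/2}$. Since $v^{i,0}=a$, there is a chain of length $2^{\tau/2}$ in $L_i$ from $a_i-1$ to $a_i$ whose elements $c$ all satisfy $a[i{\to}c]\in Q$. By taking meets, $Q$ includes the product of these chains for $i\in S$, with the other coordinates fixed as in $a$. The interval spanned by this product is the required box.\qed
\end{proof}

\begin{lemma}\label{lem:nobox}
Let $b\ge1$, and let $\K$ have at most $n$ objects and $\beta(\K)\le b$. Then $\BB(\K)$ contains no box of order $3\cdot2^{13}\,b\log^*n$.
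\end{lemma}

\begin{proof}
Put $\ell:=\log^*n$, $\tau_0:=64$ and $\tau_{j+1}:=2^{\tau_j/8}$. Then $2\tau_{j+1}^2\le2^{\tau_j/2}$ and $\sum_j1/\tau_j\le1/32$, and by induction $\tau_j\ge32T_{j+1}$.

A box of the stated order is a box of order $t=3b\ell$ and depth $2^{13}=2\tau_0^2$. Apply Lemma~\ref{lem:exp} with $\tau_0,\dots,\tau_{\ell-1}$ in turn. The order always stays at least $t-2b\ell-t/16>0$. The last box has depth $2\tau_\ell^2>n$. But a chain of extents has length at most $n$.\qed
\end{proof}

The three steps combine to the second main result.

\begin{theorem}\label{thm:scale}
There is an absolute constant $C$ such that the following holds for all integers $1\le b\le n$. Every context $\K$ with at most $n$ objects and $\beta(\K)\le b$ satisfies
\[
\delta(\K)\le C\,(b\log^*n)^6\log2n .
\]
Some such context satisfies $\delta(\K)\ge b\lfloor\log(n/b+1)\rfloor$.
\end{theorem}

\begin{proof}
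By Lemma~\ref{lem:nobox}, we may use Lemma~\ref{lem:weight} with $k=3\cdot2^{13}b\log^*n$. For the family of Lemma~\ref{lem:start} it gives $\delta(\K)/2\le C_0k^6\log2n$. The lower bound follows from Example~\ref{ex:proj} with $r=\lfloor\log(n/b+1)\rfloor$.\qed
\end{proof}

\section{Interplay of Both Bounds}\label{sec:interplay}

The quantities $\beta$, $\delta$ and $|\BB(\K)|$ do not change when objects and attributes are exchanged. So $n$ may be taken as $\min\{|G|,|M|\}$ in both theorems.

For fixed $b$, Theorem~\ref{thm:scale} and~\eqref{eq:AC} recover the upper bound on $\log f(n,b)$ up to the factor $(\log^*n)^6$. Conversely, the method of Section~\ref{sec:count} bounds $\delta$ linearly in $b$, at the price of a second logarithm.

\begin{proposition}
If $1\le b\le n$ and $\K$ has at most $n$ objects and $\beta(\K)\le b$, then $\delta(\K)\le10\,b\log(2n/b)\log2n$.
\end{proposition}

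\begin{proof}
Take the gap family of Lemma~\ref{lem:start}. A set that generates $X$ meets every gap, and each object lies in at most $\log2n$ gaps. Now apply Lemma~\ref{lem:generate}.\qed
\end{proof}

The iterated logarithm enters only through Lemma~\ref{lem:nobox}. It cannot be removed from that lemma.

\begin{example}
Put $N_1:=1$ and $N_i:=2^{N_1+\dots+N_{i-1}}$. Let $Q$ consist of all $x\in[0,1]^k$ in which each $x_i$ is an integer multiple of $2^{-e_i(x)}$, where $e_i(x):=\sum_{j<i}N_j(1-x_j)$. By induction, $e_i(x)$ and $N_ix_i$ are integers. The numbers $e_i(x)$ do not decrease when $x$ decreases. So $Q$ is closed under minima and is a box of order $k$.

Every lower cover of $y\in Q$ arises by lowering one coordinate $i$ by $2^{-e_i(y)}$. Indeed, for any $x<y$, doing so in the first coordinate where they differ gives an element of $[x,y]$. Such a step strictly increases $e_j$ for all $j>i$. Hence, given two lower covers of $y$ in coordinates $i<j$, the first does not cover their meet. Thus $\beta(Q)=1$. On the other hand $|Q|\le\prod_i(N_i+1)$, so $\log^*|Q|=O(k)$.
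\end{example}

\section{Conclusion}\label{sec:conclusion}

Boolean intervals, that is, closed Boolean subcontexts, account for the exponential growth of finite concept lattices. If their dimension is at most $b$, the largest possible number of concepts on $n\ge b$ objects is $2^{\Theta(b\log^2(2n/b))}$. For fixed $b$, a contranominal scale of dimension only slightly above $\log n$ already forces a larger Boolean interval.

Two questions remain open here. First, does $\delta(\K)=O(b\log(2n/b))$ hold under the assumptions of Theorem~\ref{thm:scale}? Second, the contexts of Example~\ref{ex:proj} have large Boolean sublattices. Excluding a Boolean sublattice of fixed dimension leaves $n^{O(\log n)}$ concepts by Theorem~\ref{thm:count}, and we do not know whether it leaves only polynomially many.

\end{document}
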